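# Sparse Adversarial Attacks on Combinatorial Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning attack on a combinatorial multi-armed bandit (CMAB) can have small total cost and still rewrite every outcome in the rounds where it acts. We ask how many outcomes per round the adversary needs, and call this number the *width* of the attack. We characterize attackability at every width, up to ties, for independent Bernoulli base arms. The condition depends on the worst-case number of bit flips needed to turn one product distribution into another. Our main technical result is a closed formula for this number, accurate up to universal constants for all biases and all dimensions.

Width exposes differences that total cost hides. Some spanning trees can be forced on CUCB with one rewritten outcome per round, while another learner resists every attack of sublinear width. When the learner does not know the environment, we show that the worst-case loss per round under linear rewards is $b\sqrt{m/(b+\log T)}$, up to a factor $O(\sqrt{\log m})$. Here $b$ is the width, $m$ is the number of base arms, $T$ is the horizon, and $b+\ln T\le m/4$.

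## 1 Introduction

A multi-armed bandit (MAB) learner receives one reward in each round. A CMAB learner pulls a *super arm* and receives a vector of outcomes, one for each of up to $K$ *base arms* (Chen et al., 2013; Wang & Chen, 2017). In online routing, for example, it sees the cost of every link on its path.

A reward poisoning adversary edits this feedback to steer the learner to a target (Jun et al., 2018; Liu & Shroff, 2019). Balasubramanian et al. (2024) determined when this is possible in CMAB. They charge one unit for each rewritten outcome and show that the sign of a gap $\Delta_{\mathcal M}$ decides whether sublinear total cost suffices. Their attack sets every observed outcome outside the target to zero.

That attack acts rarely, but it may need $K$ simultaneous edits. An adversary who can tamper with only a few links at a time cannot run it. This restriction has no counterpart in MAB, where there is only one outcome to edit. It also suggests a defense: a learner that explores many base arms at once may overload the adversary. This leads to our research question.

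> **RQ:** *How many outcomes must the adversary be able to rewrite in a single round?*

### 1.1 Our contribution

We define a gap $\Delta^b_{\mathcal M}$ whose sign decides attackability at width $b$ (Theorem 3.4). At $b=K$ it equals $\Delta_{\mathcal M}$. The definition involves the least number $W(p,q)$ of bit flips that *always* suffices to convert independent coins with biases $p$ into independent coins with biases $q$. Our main technical result (Theorem 3.5) is that, for all $p\ne q$,

$$
W(p,q)\;\asymp\;1+\sup_{\lambda\ge1}\frac1\lambda\sum_i\Big|[\operatorname{logit}p_i]_\lambda-[\operatorname{logit}q_i]_\lambda\Big|,
$$

where $[\cdot]_\lambda$ clips to $[-\lambda,\lambda]$ and the constants are universal. We also give a linear-time rule that shifts the biases of arbitrarily many coins, keeps them exactly independent, and flips at most one.

For mean costs in $[1/4,3/4]$, we determine the width needed to force a spanning tree within a factor of four, up to rounding. In an acyclic network, one edit per round forces any nearly shortest path. We also show that CUCB, which witnesses unattackability at unrestricted width, can fall to width one when the best learner requires width $\Omega(K)$.

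Finally, we study learners that do not know the environment (Section 4). Such a learner has to search for a super arm that overloads the adversary. We determine the resulting loss as a function of the horizon, up to $O(\sqrt{\log m})$.

### 1.2 Related works

**Adversarial attacks on bandits and reinforcement learning.** The closest work is Balasubramanian et al. (2024), whose definitions we refine. Attackability was introduced by Wang et al. (2022) for linear bandits and has since been characterized for linear MDPs (Aguilar Escamilla et al., 2026). From this line we take the idea of imitating an environment that agrees with the truth on the target. Zuo et al. (2023) attack ranking algorithms through click feedback. Zhang et al. (2020) bound the *magnitude* of each edit to a scalar reward. Wang et al. (2024) detect attacks by testing the feedback for homogeneity, and our learners use related consistency checks. To our knowledge, attackability under a cap on simultaneous edits has not been studied.

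**Corruption-tolerant bandits.** Guarantees in this area depend on a total corruption budget (Lykouris et al., 2018; Xu & Li, 2021; Dong et al., 2022). Theorem 4.3 needs no such budget. Its square-root loss resembles the one in misspecified linear bandits (Lattimore et al., 2020). Section 4 adapts the hidden-set and covering arguments used to approximate set functions (Goemans et al., 2009; Badanidiyuru et al., 2012). Barvinok (2014) proves a similar trade-off for approximating convex bodies by polytopes.

**Couplings with bounded displacement.** The quantity $W$ is the $\infty$-Wasserstein distance for the Hamming metric. Strassen (1965) characterizes such distances by one inequality for each subset of the space. Couplings that change one coordinate appear in Pemantle & Peres (2014), and coordinate-level corruption in Liu et al. (2021). We replace rare long moves by relays of short ones, a principle familiar from continuous transport (Bouchitté et al., 2007). We know of no earlier formula for $W$ between general product measures on the cube.

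## 2 Preliminary

### 2.1 Combinatorial semi-bandit

An *environment* is a vector $\mu\in[0,1]^m$, with $m\ge2$. In each round the base arms have fresh, independent Bernoulli outcomes with means $\mu$. The learner pulls a super arm $S$ from a finite set $\mathbb S$ and observes the outcomes in a known set $O_S\subseteq[m]$. We assume that $|O_S|\le K$ and that these sets cover $[m]$. We write $\mu|_S$ for the restriction of $\mu$ to $O_S$, and $P_p$ for the product Bernoulli law with mean vector $p$.

The expected reward $r_S(\mu)$ is a known nondecreasing function. For some $B\ge1$ it satisfies

$$
|r_S(\mu)|\le BK,\qquad |r_S(\mu)-r_S(\nu)|\le B\,\big\|\mu|_S-\nu|_S\big\|_1 .
$$

The regret is $\sum_{t\le T}\big(\max_S r_S(\mu)-r_{S_t}(\mu)\big)$. The learner knows $T$. It is *efficient* if, for some $\gamma>0$, its regret without an attack is at most $\mathrm{poly}(m,B)\,T^{1-\gamma}$ with high probability in every environment.

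### 2.2 Threat model

The adversary knows $\mu$ and has a target set $\mathcal M\subseteq\mathbb S$. After seeing $S_t$ and its outcomes $X^{(t)}$, it gives the learner a report $\tilde X^{(t)}$. The attack has

$$
\text{cost}=\sum_{t\le T}\|\tilde X^{(t)}-X^{(t)}\|_0,\qquad
\text{width}=\max_{t\le T}\|\tilde X^{(t)}-X^{(t)}\|_0 .
$$

For an integer $b$, a *width-$b$ attack* always has width at most $b$. It may edit different base arms in different rounds. Reports may be assumed binary, since the learner can round them without increasing cost or width.

### 2.3 Selected applications of CMAB

**Linear rewards.** Here $O_S=S\subseteq[m]$ and $r_S(\mu)=\sum_{i\in S}\mu_i$. In *top-$K$ selection*, $\mathbb S$ consists of all $K$-subsets.

**Online minimum spanning tree and shortest path.** Base arms are edges, outcomes are costs, and the reward is minus the total cost. Complementing the outcomes makes the reward nondecreasing and changes neither the cost nor the width of an attack.

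## 3 Attackability of CMAB Instances at Bounded Width

We add a width constraint to the two notions of Balasubramanian et al. (2024).

**Definition 3.1 (Attackability at width $b$).** An instance is *attackable at width $b$* if every efficient learner admits a constant $\gamma'>0$ and a width-$b$ attack with the following property. For all $T\ge T^*$, with high probability, the cost is at most $T^{1-\gamma'}$ and $\mathcal M$ is pulled at least $T-T^{1-\gamma'}$ times.

It is *unattackable at width $b$* if some efficient learner has the following property. For every $\gamma'>0$ and all $T\ge T^*$, every width-$b$ attack of cost at most $T^{1-\gamma'}$ yields at most $T/2$ pulls of $\mathcal M$, with high probability.

We add the word *polynomially* when $T^*$ is polynomial in $m$, $B$ and the inverse of the relevant gap.

**Definition 3.2 (Flip distance).** For $p,q\in[0,1]^n$, let $W(p,q)$ be the least integer $b$ for which $X\sim P_p$ and $Y\sim P_q$ can be coupled with $\|X-Y\|_0\le b$ almost surely.

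**Definition 3.3 (Gap at width $b$).** Let $\mathcal F^b_S$ be the set of $\nu\in[0,1]^m$ such that $\nu|_S=\mu|_S$ and $W(\mu|_{S'},\nu|_{S'})\le b$ for all $S'\in\mathbb S$. Put

$$
\Delta^b_S=\max_{\nu\in\mathcal F^b_S}\Big(r_S(\nu)-\max_{S'\ne S}r_{S'}(\nu)\Big),\qquad
\Delta^b_{\mathcal M}=\max_{S\in\mathcal M}\Delta^b_S .
$$

The set $\mathcal F^b_S$ is compact and contains $\mu$. For $b\ge K$ the constraint on $W$ is vacuous. The best $\nu$ then vanishes outside $O_S$, and we recover the gap $\Delta_{\mathcal M}$.

**Theorem 3.4 (Attackability at width $b$).** *If $\Delta^b_{\mathcal M}>0$, the instance is polynomially attackable at width $b$. If $\Delta^b_{\mathcal M}<0$, it is unattackable at width $b$, and this is witnessed by a learner that knows none of $\mu$, $\mathcal M$ and $b$.*

To use this theorem we must understand $W$. Changing each coin independently takes $\|p-q\|_1$ flips on average, but it sometimes changes every coin whose bias differs. The flips therefore have to be coordinated without creating dependence in the output.

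Write $\theta(p)=\ln\frac p{1-p}\in[-\infty,\infty]$, applied coordinatewise. Equal coordinates have difference zero, even if they are infinite. With $[x]_\lambda=\max\{-\lambda,\min\{x,\lambda\}\}$, define

$$
\Phi(p,q)=\sup_{\lambda\ge1}\frac1\lambda\sum_i\big|[\theta(p_i)]_\lambda-[\theta(q_i)]_\lambda\big| .
$$

> **Algorithm 1: Converting $x\sim P_p$ into a sample of $P_q$**
>
> **Input:** an integer $b\ge1$ with $\|\theta(p)-\theta(q)\|_1\le b\ln4$.
>
> 1. Let $p=p^{(0)},\dots,p^{(b)}=q$ have equally spaced logits.
> 2. For $s=1,\dots,b$:
>    - Let $R_i$ be the probability of the current bit $x_i$ under $p^{(s)}_i$, divided by its probability under $p^{(s-1)}_i$.
>    - Flip at most one bit, choosing bit $j$ with probability $(1-R_j)_+\prod_{i<j}R_i$.
> 3. Report $x$.

**Theorem 3.5 (Flip distance between product measures).** *For all $n$ and all $p,q\in[0,1]^n$,*

$$
\tfrac16\,\Phi(p,q)\;\le\;W(p,q)\;\le\;18\,\Phi(p,q)+4. \tag{1}
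$$

*Moreover, Algorithm 1 is well defined and its output has law $P_q$. Hence*

$$
\|p-q\|_1\;\le\;W(p,q)\;\le\;\big\lceil\|\theta(p)-\theta(q)\|_1/\ln4\big\rceil. \tag{2}
$$

For example, one flip turns $n\ge2$ fair coins into independent coins of bias $\frac12-\frac1{3n}$. Turning bias $2/n$ into bias $1/n$ takes one flip on average but $\Theta(n/\log n)$ flips in the worst case. Setting positive biases to zero takes $n$ flips.

*Proof sketch.* The lower bound in (1) compares exponential moments. For the upper bounds, we start from the independent coupling and cut each long move into short steps. Mass that would have stayed at an intermediate point takes the next step, and the arriving mass replaces it. This is possible if the traffic through each point is at most the mass that stays there. For (1), we flip the most biased coordinates first. The probability of many earlier flips is then small enough to pay for the likelihood ratio of all remaining coordinates. See Appendix A.1. ∎

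Call $\nu$ a *disguise* if, for some $S\in\mathcal M$, we have $\nu|_S=\mu|_S$ and $S$ is optimal under $\nu$. The disguise is *strict* if $S$ is the only optimum. Its *load* is $\max_{S'}\Phi(\mu|_{S'},\nu|_{S'})$. The two theorems immediately give an explicit criterion.

**Corollary 3.6.** *If some strict disguise has load at most $(b-4)/18$, the instance is polynomially attackable at width $b$. If every disguise has load greater than $6b$, it is unattackable at width $b$.*

The learner in Theorem 3.4 may need a very long horizon. A stronger condition gives a polynomial one. Define $\bar\Delta^b_{\mathcal M}\ge\Delta^b_{\mathcal M}$ as in Definition 3.3, with the $\ell_1$ distance in place of $W$.

**Theorem 3.7.** *If $\bar\Delta^b_{\mathcal M}<0$, the instance is polynomially unattackable at width $b$.*

By (2), the two distances agree up to constants and rounding when the biases stay away from $0$ and $1$. We now apply these results to the problems of Section 2.3.

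**Corollary 3.8.** *Let all mean costs lie in $[1/4,3/4]$, and let $\mathcal M=\{S\}$.*

*(a) In online minimum spanning tree, for $e\notin S$ let $c_e$ be the largest mean cost on the path in $S$ between the ends of $e$. Put*

$$
w_S=\max_{S'\in\mathbb S}\sum_{e\in S'\setminus S}(c_e-\mu_e)_+ .
$$

*The instance is polynomially unattackable at every width $b<w_S$ and polynomially attackable at every width $b>4w_S$.*

*(b) In online shortest path on a directed acyclic graph, suppose the cost of $S$ exceeds the optimum by at most $1/10$. Then the instance is polynomially attackable at width one.*

The number $w_S$ is obtained from one maximum spanning tree computation. The next example shows that (b) has no analogue for trees, and that CUCB does not attain the robustness in (a).

Take a ladder with two rails of $k\ge2$ vertices each, joined by $k$ rungs. Rail edges have mean cost $1/4$. The first rung has mean cost $3/5$, and the other rungs have mean cost $1/2$. The target $S$ consists of both rails and the first rung, so it is suboptimal by $1/10$. Some spanning tree contains all the rungs, so $w_S=(k-1)/10$.

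**Proposition 3.9.** *The ladder is polynomially unattackable at every width below $(k-1)/10$. Nevertheless, with probability $1-\delta$, a width-one attack makes CUCB pull $S$ in all but $O(k\log(kT/\delta))$ rounds, at cost $O(k\log(kT/\delta))$.*

CUCB soon learns that the rails are cheap and then tries one rung at a time, which the adversary can handle. A robust learner spends a few rounds on a poor tree that contains all the rungs.

## 4 Defense in Unknown Environment

Definition 3.1, like the definition it refines, allows the learner to depend on the instance. The learner in Theorem 3.7 uses this freedom to select a super arm that overloads the adversary. The learner in Theorem 3.4 does not, but it tries every super arm. We now show that a learner without knowledge of $\mu$ cannot avoid a long search. Throughout this section rewards are linear.

**Theorem 4.1.** *Let $b\ge1$ and $L=b+\ln T\le m/4$. There is a top-$K$ selection problem with $m$ base arms and a target $S_0$ such that the following holds. Suppose a learner has regret at most $R$ with probability $1-\delta$ in every unattacked environment. Then there are an environment in which $S_0$ is suboptimal by at least*

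$$
\frac b{200}\sqrt{\frac m{b+\ln T}}
$$

*and a width-$b$ attack for which, with probability at least $1-\delta-1/T$, both the cost and the number of rounds with $S_t\ne S_0$ are at most $25mR$.*

**Example 4.2 (Hard example).** Put $K=\lfloor\sqrt{mL}\rfloor$ and $\alpha=b/(100L)$, and fix a $K$-set $S_0$. Let $\nu$ equal $\frac12+\alpha$ on $S_0$ and $\frac12$ elsewhere. For a $K$-set $H$ disjoint from $S_0$, obtain $\mu^H$ from $\nu$ by raising the means on $H$ to $\frac12+2\alpha$.

*Proof sketch of Theorem 4.1.* Choose $H$ at random. A learner that sees $\nu$ is unlikely to pull more than $O(L)$ arms of $H$ together in any round. Algorithm 1 converts so few arms from $\mu^H$ to $\nu$ exactly, using $b$ flips. The learner therefore obtains no information about $H$. See Appendix B.1. ∎

Every disguise for $\mu^H$ lowers each arm of $H$ by at least $\alpha$. By Theorem 3.7, each $\mu^H$ is therefore polynomially unattackable at width $b$ once $m/L$ exceeds a constant. Balasubramanian et al. (2024) found that attackability depends on whether the adversary knows the environment. At bounded width it also depends on whether the *learner* does.

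Theorem 4.1 is nearly tight, even for attacks of unlimited total cost.

**Theorem 4.3.** *Let $\ell=\min\{m,\max\{1,\lfloor\ln T/(6\ln m)\rfloor\}\}$. For every $\mathbb S$ there is a learner, knowing neither $\mu$ nor $b$, whose regret under every width-$b$ attack is at most*

$$
12\,b\sqrt{\frac m{\max\{b,\ell\}}}\;T+O(m^2T^{5/6})
$$

*with probability at least $1-1/T$.*

Taking $b=0$ shows that this learner is efficient. The losses per round in the two theorems differ by a factor $O(\sqrt{\log m})$, and by a constant when $b\ge\ln T$. In particular, one edit per round can cause a loss of $\tilde\Theta(\sqrt m)$ per round at polynomial horizons. Reducing that loss to a constant requires a horizon exponential in $m$.

## 5 Discussions, Limitation, and Open Problems

**Sharper bounds.** We have not optimized the constants in (1), and the factor $\sqrt{\log m}$ in Section 4 remains open. For means near $0$ or $1$, the value of $W$ can be determined by very rare events. A version of (1) for couplings that may fail with probability $1/T$ would describe the required width at intermediate horizons.

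**Black-box adversaries.** Algorithm 1 needs the true means. We do not know how much additional width is needed when the adversary must estimate them.

**Limitation.** We assume independent Bernoulli outcomes and deterministic observation sets. The learner in Theorem 3.4 relies on independence, while those in Theorems 3.7 and 4.3 use only empirical means. The tie $\Delta^b_{\mathcal M}=0$ is not covered, and we make no claim about the running time of the learners.

## 6 Conclusion

We characterized the number of outcomes per round that a poisoning attack on CMAB requires. It is governed by a transport distance between product measures, which we determined up to universal constants. Learners gain robustness by exploring many base arms together, and the horizon limits how much of this gain is available in an unknown environment.

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.5

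Composing couplings shows that $W$ satisfies the triangle inequality. Neither $W$ nor $\Phi$ changes if we delete a coordinate with $p_i=q_i$, or complement a coordinate in both laws. Taking expectations in a coupling gives $\|p-q\|_1\le W(p,q)$.

**The lower bound in (1).** Complement coordinates so that $p\ge q$. Let $b=W(p,q)$ and fix $\lambda\ge1$. For a Bernoulli variable $\xi$ with logit $x$, put

$$
g(x)=\ln\mathbb Ee^{\lambda\xi}-\ln\mathbb Ee^{-\lambda\xi}=\ln\frac{1+e^{x+\lambda}}{1+e^{x-\lambda}},
$$

extended continuously to $x=\pm\infty$. In an optimal coupling, $|\sum_iX_i-\sum_iY_i|\le b$. Comparing exponential moments at $\lambda$ and at $-\lambda$ gives

$$
\sum_i\big(g(\theta(p_i))-g(\theta(q_i))\big)\le2\lambda b .
$$

The derivative $g'(x)=\sinh\lambda/(\cosh\lambda+\cosh x)$ is positive everywhere. On $[-\lambda,\lambda]$ it is at least $\frac12\tanh1>\frac13$. Hence $\sum_i\big([\theta(p_i)]_\lambda-[\theta(q_i)]_\lambda\big)\le6\lambda b$, which proves $\Phi\le6b$.

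Both upper bounds use the following lemma.

**Lemma A.1 (Relay).** *Let $(X,Y)$ be a coupling of laws $P,Q$ on the cube. For each pair $x\ne y$ in its support, fix a route of distinct points from $x$ to $y$, with steps of Hamming length at most $b$. Let $\tau(z)$ be the probability that $z$ is an interior point of the route from $X$ to $Y$. Let $\sigma(z)=\Pr(X=Y=z)$. If $\tau\le\sigma$ everywhere, then $P$ and $Q$ have a coupling with distance at most $b$ almost surely.*

*Proof.* For $z\ne z'$, let $\pi(z,z')$ be the probability that the route contains the step $z\to z'$. Put $\pi(z,z)=\sigma(z)-\tau(z)\ge0$. A route leaves $z$ exactly when it starts at $z$ or has $z$ as an interior point. Therefore

$$
\sum_{z'}\pi(z,z')=\Pr(X=z\ne Y)+\tau(z)+\sigma(z)-\tau(z)=P(z).
$$

In the same way, the column sums are $Q$. ∎

From now on $P=P_p$ and $Q=P_q$, with $q_i<p_i$ for all $i$. The pairs $(X_i,Y_i)$ are independent. They equal $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $q_i$, $p_i-q_i$ and $1-p_i$. We also write $P$ and $Q$ for their marginals.

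**The upper bound in (2).** By composition, it suffices to treat one iteration of Algorithm 1. So assume $\|\theta(p)-\theta(q)\|_1\le\ln4$. The numbers

$$
U=\prod_i\frac{1-q_i}{1-p_i},\qquad V=\prod_i\frac{p_i}{q_i}
$$

satisfy $U,V\ge1$ and $UV\le4$.

Let each route flip the disagreeing coordinates one at a time, in increasing order. An interior visit to $z$ is determined by two nonempty sets: the set $I$ already flipped and the set $J$ still to be flipped. If such a visit is possible, its probability is

$$
\sigma(z)\prod_{i\in I}\frac{p_i-q_i}{1-p_i}\prod_{i\in J}\frac{p_i-q_i}{q_i}.
$$

Summing over all nonempty $I$ and $J$ gives

$$
\tau(z)\le\sigma(z)(U-1)(V-1)\le\sigma(z)\big(\sqrt{UV}-1\big)^2\le\sigma(z).
$$

Lemma A.1 now gives a coupling with at most one flip. If $z_j=1$, this coupling assigns mass $Q(z_{<j})(p_j-q_j)P(z_{>j})$ to flipping bit $j$ of $z$. If $z_j=0$, the mass is zero. Dividing by $P(z)$ gives $(1-R_j)_+\prod_{i<j}R_i$. Thus the probabilities in Algorithm 1 sum to at most one, and its output has law $Q$.

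**The upper bound in (1).** We first treat biases that move away from $1/2$.

**Lemma A.2.** *If $q_i<p_i\le\frac12$ for all $i$, then $W(p,q)\le\lceil9\Phi(p,q)+1\rceil$.*

*Proof.* Write $\Phi=\Phi(p,q)$ and $b=\lceil9\Phi+1\rceil$. Put $a_i=-\theta(p_i)$ and $a_i'=-\theta(q_i)$, so that $0\le a_i<a_i'\le\infty$. Order the coordinates so that $a_1'\ge a_2'\ge\cdots$. The definition of $\Phi$ gives

$$
F(t):=\sum_i\big(\min\{a_i',t\}-\min\{a_i,t\}\big)\le\Phi\max\{1,t\}\qquad(t\ge0).
$$

Letting $t\to\infty$ shows that at most $\Phi$ of the $a_i'$ are infinite. Hence $a_j'<\infty$ for $j\ge b$. By Fubini's theorem, for every $u\ge0$,

$$
\sum_i\int_{a_i}^{a_i'}\min\{1,e^{u-t}\}\,dt=\int_u^\infty F(t)e^{u-t}\,dt\le\Phi\,(u+2). \tag{3}
$$

*Step 1: the mass that stays.* Let $d_i=e^{-a_i}-e^{-a_i'}$. Then

$$
\ln\frac{1-q_i}{1-p_i}=\ln(1+e^{-a_i})-\ln(1+e^{-a_i'})\le d_i .
$$

Equation (3) with $u=0$ gives $\sum_id_i\le2\Phi$. Therefore

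$$
\sigma(z)=Q(z)\prod_{i:z_i=0}\frac{1-p_i}{1-q_i}\ge e^{-2\Phi}Q(z). \tag{4}
$$

*Step 2: the traffic.* Let the first step of each route flip the first $b$ disagreeing coordinates, or all of them if there are fewer. Later steps flip the remaining ones singly, in increasing order.

Let $\xi_i$ be independent Bernoulli variables with means $(p_i-q_i)/(1-q_i)\le d_i$. Let $E_j$ be the event that $\xi_j=1$ and $\sum_{i\le j}\xi_i\ge b$. Given $Y_i=0$, coordinate $i$ disagrees with probability $\mathbb E\xi_i$. Given $Y_i=1$, it never disagrees.

Every interior point of a route has the form $(Y_{\le j},X_{>j})$, where $j$ disagrees and at least $b$ of the first $j$ coordinates disagree. Hence

$$
\tau(z)\le\sum_{j\ge b}Q(z_{\le j})\,P(z_{>j})\Pr(E_j).
$$

Suppose $\lceil a_j'\rceil=h$, so that $h\ge1$. Every $i>j$ has $a_i'\le h$, and its likelihood ratio is at most $p_i/q_i\le e^{a_i'-a_i}$. Thus $P(z_{>j})\le e^{F(h)}Q(z_{>j})\le e^{\Phi h}Q(z_{>j})$, and

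$$
\tau(z)\le Q(z)\sum_{h\ge1}e^{\Phi h}\sum_{j:\lceil a_j'\rceil=h}\Pr(E_j). \tag{5}
$$

*Step 3: long routes are rare.* Fix $h$. Put $u=h-1$ and $Z=\sum_{i:a_i'>u}\xi_i$. The indices in this sum form an initial segment. So the number of events $E_j$ with $\lceil a_j'\rceil=h$ that occur is at most

$$
(Z-b+1)_+\le e^{h(Z-b)}.
$$

For each $i$ with $a_i'>u$, we claim that

$$
\ln(1+e^ud_i)\le\int_{a_i}^{a_i'}\min\{1,e^{u-t}\}\,dt. \tag{6}
$$

If $a_i\ge u$, the integral equals $e^ud_i$, and (6) follows. Otherwise put $v=1-e^{u-a_i'}\ge0$. Then $1+e^ud_i=e^{u-a_i}+v\le e^{u-a_i}(1+v)$, while the integral equals $u-a_i+v$. This proves (6).

Combining (6) with (3),

$$
\mathbb Ee^{hZ}\le\prod_{a_i'>u}(1+e^hd_i)\le\prod_{a_i'>u}(1+e^ud_i)^3\le e^{3\Phi(h+1)}\le e^{6\Phi h}.
$$

The inner sum in (5) is therefore at most $e^{(6\Phi-b)h}$. With (4), this gives

$$
\tau(z)\le\sigma(z)\,e^{2\Phi}\sum_{h\ge1}e^{(7\Phi-b)h}\le\sigma(z)\sum_{h\ge1}e^{-h}\le\sigma(z).
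$$

Lemma A.1 completes the proof. ∎

For general $p$ and $q$, let $s_i$ be the point closest to $1/2$ in the interval between $p_i$ and $q_i$. After deleting and complementing coordinates, Lemma A.2 applies to each of the pairs $(s,p)$ and $(s,q)$. Both $\Phi(s,p)$ and $\Phi(s,q)$ are at most $\Phi(p,q)$. The triangle inequality gives $W(p,q)\le2\lceil9\Phi(p,q)+1\rceil\le18\Phi(p,q)+4$. This proves Theorem 3.5. ∎

### A.2 Conventions for the learners

Put $N=\lceil T^{2/3}\rceil$ and $\varepsilon=T^{-1/4}$. Let $c$ be a large absolute constant. If $T\le\max\{m^6,c\}$, every learner has regret at most $2BKT=O(BKmT^{5/6})$. We therefore consider only larger $T$.

A *block* is a run of at least $N$ pulls of one super arm, with the arm and the length fixed before the run begins. We say that *sampling is nice* if, in every block, the average true outcome of each observed base arm is within $\varepsilon$ of its mean. For at most $3T^{1/6}$ blocks, Hoeffding's inequality bounds the failure probability by $6T^{1/3}e^{-2T^{1/6}}\le1/T$. This holds under any attack.

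### A.3 Proof of Theorem 3.4

**The case $\Delta^b_{\mathcal M}>0$.** Take $S$ and $\nu$ attaining the gap. When $S$ is pulled, the adversary does nothing. When $S'\ne S$ is pulled, it draws its report from an optimal coupling of $P_{\mu|_{S'}}$ and $P_{\nu|_{S'}}$, conditioned on the true outcomes. This attack has width $b$, and the learner's view has exactly its law in the unattacked environment $\nu$.

If the regret with respect to $\nu$ is at most $R$, then at most $R/\Delta^b_{\mathcal M}$ pulls differ from $S$, and the cost is at most $bR/\Delta^b_{\mathcal M}$. For an efficient learner, both quantities are at most $T^{1-\gamma/2}$ beyond a polynomial threshold.

**The case $\Delta^b_{\mathcal M}<0$.** For $T\ge T_0(\mathbb S,K)$, use the following learner.

1. Pull each super arm $N$ times. Let $\hat Q_S$ be the empirical law of the reports for $S$. Choose $\hat\nu\in[0,1]^m$ to minimize $\max_S\mathrm{TV}(\hat Q_S,P_{\hat\nu|_S})$.
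2. Choose $\hat S$ optimal under $\hat\nu$, and pull it $\lfloor T/4\rfloor$ times.
3. *Accept* if the minimum in step 1 is at most $\varepsilon$ and every average report in step 2 is within $3\varepsilon$ of the corresponding $\hat\nu_i$. In that case keep pulling $\hat S$.
4. Otherwise pull each super arm $\lfloor T/(8|\mathbb S|)\rfloor$ times. Estimate the means from these rounds alone, and commit to a super arm that is optimal for the estimates.

Choose $T_0$ so that, for $T\ge T_0$, we have $|\mathbb S|\le T^{1/6}$ and the following event has probability at least $1-1/T$: in every block, the empirical law of the true outcome vectors is within $\varepsilon$ of their law in total variation. This is possible by Hoeffding's inequality and a union bound over subsets of the cube. We work on this event.

Without an attack, $\hat\nu$ is within $2\varepsilon$ of the true means in each coordinate. The learner accepts and has regret $O(BKT^{5/6})$. For $T<T_0$, let it instead estimate each base arm from one block of $N$ rounds and then commit, which gives regret $O(BKmT^{5/6})$. So the learner is efficient.

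Now consider a width-$b$ attack of cost at most $T^{1-\gamma'}$. For large $T$, at most $T/2$ rounds precede the final commitment. It remains to show that the final super arm is not in $\mathcal M$.

Since $\mu\in\mathcal F^b_S$, no target is optimal under $\mu$. The estimates in step 4 have error at most $\varepsilon+O(|\mathbb S|T^{-\gamma'})$. So step 4 selects a non-target for large $T$.

Suppose that acceptance with $\hat S\in\mathcal M$ were possible on our event for arbitrarily large $T$. For each $S'$, consider the empirical joint law of the true and reported vectors in step 1. It is supported on pairs at distance at most $b$. Its marginals are within $\varepsilon$ of $P_{\mu|_{S'}}$ and $P_{\hat\nu|_{S'}}$. Acceptance also gives $|\hat\nu_i-\mu_i|\le4\varepsilon+5T^{-\gamma'}$ for $i\in O_{\hat S}$.

Pass to a subsequence on which $\hat S$ is constant and both $\hat\nu$ and these joint laws converge. The limit $\nu$ of $\hat\nu$ lies in $\mathcal F^b_{\hat S}$, and $\hat S$ is optimal under $\nu$. Hence $\Delta^b_{\hat S}\ge0$, a contradiction. ∎

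### A.4 Proof of Theorem 3.7

The following learner uses $\mu$ as a fixed reference vector.

1. For each base arm $i$, pull a super arm that observes it $N$ times. Let $\hat\nu_i$ be the average report for $i$ in that block.
2. Pull a super arm $S'$ maximizing $\|\hat\nu|_{S'}-\mu|_{S'}\|_1$ for $N$ rounds.
3. Pull a super arm $\hat S$ that is optimal under $\hat\nu$ for $\lfloor T/4\rfloor$ rounds.
4. If every average report in steps 2 and 3 is within $2\varepsilon$ of the corresponding $\hat\nu_i$, keep pulling $\hat S$. Otherwise switch to a super arm that is optimal under $\mu$.

Assume that sampling is nice. In any unattacked environment the learner does not switch, and its regret is $O(BK(mN+\varepsilon T))$. So it is efficient.

Now let the environment be $\mu$, under a width-$b$ attack of cost at most $T^{1-\gamma'}$. A switch leads to a non-target, since no target is optimal under $\mu$. Suppose there is no switch, and put $\eta=3K\varepsilon+5T^{-\gamma'}$.

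In step 2, the average report and the average true outcome differ by at most $b$ in $\ell_1$. By the choice of $S'$, it follows that

$$
\|\hat\nu|_S-\mu|_S\|_1\le b+\eta\quad\text{for all }S\in\mathbb S.
$$

In step 3, the cost bound gives $\|\hat\nu|_{\hat S}-\mu|_{\hat S}\|_1\le\eta$.

Obtain $\nu'$ from $\hat\nu$ by resetting its coordinates in $O_{\hat S}$ to those of $\mu$. Put $\nu''=\mu+\frac b{b+\eta}(\nu'-\mu)$. Then $\nu''$ is feasible in the definition of $\bar\Delta^b_{\hat S}$. On every $O_S$ it is within $2\eta$ of $\hat\nu$ in $\ell_1$. Hence $\bar\Delta^b_{\hat S}\ge-4B\eta$.

Beyond a polynomial threshold, we have $4B\eta<|\bar\Delta^b_{\mathcal M}|$ and $(m+1)N\le T/4$. Then $\hat S\notin\mathcal M$, and targets are pulled at most $T/2$ times. ∎

### A.5 Proof of Corollary 3.8

**(a)** Let $\nu$ agree with $\mu$ on $S$. By the cycle criterion, $S$ is a minimum spanning tree under $\nu$ exactly when $\nu_e\ge c_e$ for all $e\notin S$.

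Suppose $b<w_S$ and $\nu$ is feasible in the definition of $\bar\Delta^b_S$. On a tree $S'$ attaining $w_S$, we have $\sum_{e\in S'\setminus S}(c_e-\nu_e)_+\ge w_S-b$. So a single exchange improves $S$ by at least $(w_S-b)/K$. Thus $\bar\Delta^b_S\le-(w_S-b)/K$, and Theorem 3.7 applies.

Suppose $b>4w_S$, so that $b\ge1$. For $e\notin S$, put $\nu_e=\max\{\mu_e,c_e\}+1/(1000K)$. Under $\nu$, the tree $S$ beats every other tree by at least $1/(1000K)$. All means lie in $[1/4,0.751]$, where $\theta'\le3.9\ln4$. By (2), for every $S'$,

$$
W(\mu|_{S'},\nu|_{S'})\le\lceil3.9\,(w_S+0.001)\rceil\le b .
$$

Theorem 3.4 applies.

**(b)** Every edge lies on a source–destination path, and we discard isolated vertices. Let $d(v)$ be the distance from the source to $v$ under $\mu$. For $v$ on $S$, let $\varphi(v)$ be the cost of $S$ up to $v$, minus $d(v)$. Along $S$, this function is nondecreasing from $0$ to at most $1/10$. Fix a topological order, and give each other vertex the value of the last vertex of $S$ before it. Then $\varphi$ is nondecreasing along every edge.

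Obtain $\nu$ by raising the mean cost of each edge $(u,v)\notin S$ by $\varphi(v)-\varphi(u)+1/(100K)$. With respect to the potential $d+\varphi$, the edges of $S$ have reduced cost zero, and all other edges have reduced cost at least $1/(100K)$. So $S$ is the unique shortest path, by at least this margin.

The increments of $\varphi$ telescope, so the total increase along any path is at most $0.11$. All means therefore lie in $[1/4,0.86]$, where $\theta'\le9$. Since $9\cdot0.11<\ln4$, equation (2) gives $W\le1$ on every path. Theorem 3.4 applies. ∎

### A.6 Proof of Proposition 3.9

The first claim follows from Corollary 3.8(a).

For the second, we use the confidence radius of Balasubramanian et al. (2024). Let $N_e$ be the number of observations of edge $e$ before round $t$, and put $\rho_e=\sqrt{\ln(4mt^3/\delta)/(2N_e)}$. The *index* of $e$ is its average report minus $\rho_e$, clipped below at zero. Unobserved edges have index zero. CUCB pulls a minimum spanning tree for these indices.

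Put $\Lambda=\ln(4mT^3/\delta)\ge1$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ every true empirical mean is always within $\rho_e$ of $\mu_e$. Assume this event.

Whenever the pulled tree contains a non-target rung, the adversary reports cost $1$ for one such rung. Target edges are never edited, so their indices are at most their means. A non-target rung $e$ has index at least $\frac12-2\rho_e$.

Suppose the pulled tree contains a non-target rung $e$ and some other rung. Deleting $e$ from the tree defines a cut. This cut is not the one between the two rails, because the other rung does not cross it. So a rail edge crosses it, and minimality forces the index of $e$ to be at most $1/4$. Hence $N_e\le32\Lambda$.

It follows that all but at most $33\Lambda$ reports for $e$ equal $1$. Once $N_e\ge200\Lambda$, its index is at least $1-\frac{33}{200}-\frac1{20}>\frac35$. Then $e$ has the strictly largest index on the cycle that it forms with $S$, and it is never pulled again.

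Every tree other than $S$ contains a non-target rung. So there are at most $k(200\Lambda+1)$ non-target rounds, each costing at most one edit. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

Use Example 4.2, and note that $\sqrt{mL}/2\le K\le m/2$. Under $\mu^H$, the set $H$ beats $S_0$ by $\alpha K\ge\frac b{200}\sqrt{m/L}$.

Call $S$ *heavy* if $|S\cap H|\ge s$, where $s=\lceil11L\rceil$. Since $\alpha\le1/100$, we have $\theta(\frac12+2\alpha)\le9\alpha$. If $S$ is not heavy, then

$$
\|\theta(\mu^H|_S)-\theta(\nu|_S)\|_1\le11L\cdot9\alpha<b\ln4 .
$$

On such pulls the adversary runs Algorithm 1, and on heavy pulls it does nothing. This attack has width $b$ and makes no edit when $S_0$ is pulled. The attacked run can be coupled with the unattacked run in $\nu$ so that the two agree until a heavy set is pulled.

Draw $H$ uniformly. For every fixed $S$,

$$
\Pr(S\text{ is heavy})\le\binom Ks\Big(\frac K{m-K}\Big)^s\le\Big(\frac{2eL}s\Big)^s\le2^{-11L}\le T^{-2}.
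$$

The run in $\nu$ is independent of $H$. By a union bound and averaging, there is an $H$ for which this run pulls a heavy set with probability at most $1/T$. Fix that $H$.

Under $\nu$, every $S\ne S_0$ is suboptimal by at least $\alpha$. So, with probability at least $1-\delta-1/T$, the two runs agree throughout and contain at most $R/\alpha$ non-target pulls. Both this number and the cost are at most $bR/\alpha=100LR\le25mR$. ∎

### B.2 Proof of Theorem 4.3

We use the conventions of Appendix A.2, so $m^\ell\le T^{1/6}$. The learner builds a list $\mathcal A$ of super arms in two parts.

1. It adds $S^1,S^2,\dots$ greedily. Each covers as many uncovered base arms as possible, until all are covered.
2. For each nonempty set of at most $\ell$ base arms that lies in some super arm, it adds one super arm containing that set.

Thus $|\mathcal A|\le m+m^\ell\le2T^{1/6}$. The learner pulls each $S\in\mathcal A$ for $N$ rounds and records the vector $y_S$ of average reports. It chooses

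$$
\hat\nu\in\arg\min_{\nu\in[0,1]^m}\ \max_{S\in\mathcal A}\big\|\nu|_S-y_S\big\|_1,
$$

and commits to a super arm that is optimal under $\hat\nu$.

Assume that sampling is nice, and put $\beta=b+m\varepsilon$. Under a width-$b$ attack, the objective at $\nu=\mu$ is at most $\beta$. Hence the errors $h_i=|\hat\nu_i-\mu_i|\le1$ satisfy

$$
\sum_{i\in S}h_i\le2\beta\quad\text{for all }S\in\mathcal A. \tag{7}
$$

Now fix any $S\in\mathbb S$ and $j\ge0$. The greedy increments are nonincreasing and sum to $m$. So at most $m/(j+1)$ elements of $S$ lie outside the first $j$ greedy sets, and none do if the greedy list has ended. We may bound the error of each remaining element by one. Alternatively, we may split these elements into groups of size at most $\ell$ and apply (7) to each group. This gives

$$
\sum_{i\in S}h_i\le2\beta j+\min\Big\{\frac m{j+1},\ 2\beta\Big\lceil\frac m{(j+1)\ell}\Big\rceil\Big\}.
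$$

With $j=\lfloor\sqrt{m/\ell}\rfloor$, the right side is at most $6\beta\sqrt{m/\ell}$. If $b\ge1$, the choice $j=\lfloor\sqrt{m/b}\rfloor$ makes it at most $3\beta\sqrt{m/b}$. Every super arm's reward is therefore estimated within $6\beta\sqrt{m/\max\{b,\ell\}}$.

The committed super arm is suboptimal by at most

$$
12\,b\sqrt{m/\max\{b,\ell\}}+12\,m^{3/2}\varepsilon .
$$

Exploration adds regret at most $m|\mathcal A|N=O(mT^{5/6})$. Since $\varepsilon T=T^{3/4}$, the claimed bound follows. ∎
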